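\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.} }{\qed}
\def\RR{{\mathbb R}}
\def\BB{{\mathbb B}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\bs{{\bf s}}
\def\bt{{\bf t}}
\def\bj{{\bf j}}
\def\bo{{\bf 0}}
\def\F{{\mathcal F}}
\def\K{{\mathcal K}}
\def\m{{\mathfrak m}}
\def\dep{\mathsf{dep}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\title{Witness functions with optimal local accuracy for arbitrary data distributions}
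\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm receives labeled points of $\RR^q$ whose marginal distribution $\mu^*$ is unknown.
Mhaskar, Cloninger, and Cheng proved local estimates in the supremum norm for a witness function built from such data. They assumed $\mu^*$ to be absolutely continuous, and asked how this could be relaxed.
We remove the assumption, for every order of smoothness $\gamma>0$.
We give a kernel estimator of the expected label that uses no information about $\mu^*$, and is minimax optimal up to an absolute constant for every measure, at every point, and for every sample size $M$.
A new maximal inequality for polynomials shows that the error at $\mu^*$-almost every point is $O(M^{-\gamma/(2\gamma+q)})$, whatever $\mu^*$ may be. The estimates hold at all points simultaneously at the usual logarithmic cost.
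The dimension $q$ can be replaced by the local dimension of $\mu^*$. For $\gamma>1$ this requires some oversampling, whose amount we determine by an integral test.
A variant of the estimator also adapts to the local smoothness.
\end{abstract}

\section{Introduction}
Many tasks in machine learning begin with a sample of $M$ labeled points in $\RR^q$, drawn independently from a distribution that is not known.
Let $\mu^*$ be the distribution of the points, and $F(\x)$ the expected label at $\x$.
With two classes labeled $\pm1$, the sign of $F(\x)$ tells which class dominates at $\x$.
A \textbf{witness function} is a function computed from the data that reveals this sign.
Since a decision is made at each point separately, one needs error bounds that are pointwise, that depend only on the smoothness near the point, and that hold at all points on a single event.

Mhaskar, Cloninger, and Cheng \cite{mcc} obtained such bounds with a kernel based on Hermite polynomials.
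If $\mu^*$ has a density $f$, and $Ff$ has smoothness $\gamma$ near $\x_0$, their main theorem \cite[Theorem~3.1]{mcc} recovers $Ff$ uniformly near $\x_0$ with error $O((\log M/M)^{\gamma/(2\gamma+2q)})$.
They point out that the existence of a density is a restrictive hypothesis, and leave its relaxation open.

For bounded $f$, the exponent has since been improved to $\gamma/(2\gamma+q)$ (cf.\ \cite{massive,direct}), which is optimal \cite{stone}.
Mhaskar \cite{direct} also treats measures with a smooth density on an unknown smooth manifold of known dimension $d$.
He obtains the exponent $\gamma/(2\gamma+d)$ for $\gamma<2$; for larger $\gamma$ his exponent stays below $2/(4+d)$.
Mhaskar and O'Dowd \cite{modowd,odowd} give a construction with spherical polynomials, again for low smoothness.
Pointwise results on smooth manifolds are given in \cite{bickel,berenfeld}.

In the statistical literature, local results for arbitrary measures concern local averaging, and hence smoothness $\gamma\le1$.
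They include convergence almost everywhere \cite{devroye}, rates almost everywhere \cite{krzyzak}, and adaptation to the local dimension and smoothness \cite{kpotufe}; see also \cite{schmidt,zamolod}.
For $\gamma>1$, Kohler \cite{kohler} obtains the optimal rate in $L^2(\mu^*)$ for arbitrary compactly supported $\mu^*$.
A bound of this kind needs global smoothness, and controls the pointwise error only outside a set that depends on $F$ and $M$.
Pointwise results for $\gamma>1$ impose regularity on the measure.
Ga\"iffas \cite{gaiffas} assumes a regularly varying density on the line.
Bertin and Klutchnikoff \cite{bertin} have recently found the minimax rates for estimating a density at a point of a known domain, under a power law for the volume of balls and a Bernstein--Markov inequality at the point, and for two particular domains where these fail.

The difficulty is that, for $\gamma>1$, one must bound a polynomial at $\x$ by its size with respect to $\mu^*$ on small balls around $\x$.
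Such Remez inequalities hold on Ahlfors regular sets of dimension greater than $q-1$ \cite{brudnyi}, but they fail for general measures, including absolutely continuous ones.

In this paper we assume nothing about $\mu^*$. As there may be no density, the function to be estimated is $F$ itself.
The estimator has the same form as in \cite{mcc}, but the Hermite kernel is replaced by a kernel computed from the unlabeled points.
Our results are the following.
\begin{enumerate}
\item For every $\mu^*$, $\x$, $\gamma$, and $M$, the estimator is optimal up to an absolute constant for functions of smoothness $\gamma$ at $\x$, even among estimators that know $\mu^*$ (Theorem~\ref{maintheo}).
\item Every measure has a substitute $\rho$ for a density, positive $\mu^*$-almost everywhere, such that the error is at most a constant times $(\log M/(M\rho(\x)))^{\gamma/(2\gamma+q)}$ for all $\x$ simultaneously (Corollary~\ref{maincor}). The function $\rho$ does not depend on $F$, $M$, or the sample. On manifolds, $q$ is replaced by the dimension, which need not be known, for all $\gamma$ (Theorem~\ref{ratetheo}).
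\item The masses of the balls around $\x$ give a lower bound for the error. For $\gamma>1$, oversampling by a factor $\psi(\log M)$ attains this bound almost everywhere, for all measures, if and only if $\sum_j1/\psi(j)<\infty$ (Theorem~\ref{testtheo}).
\item The uniform rates can be attained without knowing the local smoothness (Theorem~\ref{adapttheo}).
\end{enumerate}
The same construction estimates $Ff$ when $f$ is the density with respect to any known measure. For the Lebesgue measure it gives back the rate in \cite{mcc} (Theorem~\ref{densitytheo}).

The kernel itself comes from classical ideas.
It is a penalized form of the minimax weights of Sacks and Ylvisaker \cite{sacks}, and its accuracy is a modulus of continuity in the sense of Donoho \cite{donoho}; see also \cite{armstrong}. These works take the sample points as fixed.
Our contribution is to compare the modulus of the sample with that of $\mu^*$, and above all to estimate it for arbitrary measures.
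The main tool is Theorem~\ref{maximaltheo}, a weak type inequality that replaces the Remez inequality at almost every point and at all scales at once.
We know of no earlier result giving the optimal local rate for an arbitrary measure when $\gamma>1$.

Section~\ref{backsect} introduces the smoothness classes and the kernels.
The main theorems are stated in Section~\ref{recoverysect}.
Section~\ref{algsect} deals with computation and adaptation, Section~\ref{exsect} with examples, and Section~\ref{pfsect} contains all the proofs.

\section{Background and notation}\label{backsect}
\subsection{Polynomials}
We write $|\cdot|$ for the Euclidean norm and $\BB(\x,r)$ for the closed Euclidean ball.
Measures are positive, locally finite Borel measures.
We fix $\gamma>0$, and let $k$ be the largest integer strictly less than $\gamma$.
Let $\PP^q$ be the space of polynomials in $q$ variables of total degree at most $k$, and $D=\max(2,\dim\PP^q)$.
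For $P(\z)=\sum_\bj p_\bj\z^\bj$, let
$$
\|P\|_*^2=\sum_\bj 2^{|\bj|_1+1}\frac{\bj!}{|\bj|_1!}\,p_\bj^2 .
$$
This makes $\PP^q$ a Hilbert space with reproducing kernel $\K_\z(\z')=\sum_{i=0}^k2^{-i-1}(\z\cdot\z')^i$. Hence
\be\label{evalbd}
|P(\z)|\le\|P\|_*\|\K_\z\|_*,\qquad \|\K_\z\|_*\le\max(1,|\z|)^k .
\ee

\noindent\textbf{Constant convention.}
The letters $c,c_1,\dots$ stand for positive numbers that depend only on $q$ and $\gamma$ unless stated otherwise. They may change from one use to the next.

\subsection{Smoothness classes}
Let $\|g\|_{C^\gamma}$ be the usual H\"older norm, that is, the sum of the supremum norms of the derivatives of order at most $k$ and the $(\gamma-k)$-H\"older seminorms of those of order $k$.
For $\x\in\RR^q$ and $a\ge0$, let $\|g\|_{\gamma,\x,a}$ be the infimum of all $L$ for which some $R\in\PP^q$ satisfies
\be\label{normdef}
\|R\|_*\le L,\qquad |g(\y)-R(\y-\x)|\le L\,(a+|\y-\x|^\gamma),\quad \y\in\BB(\x,1).
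\ee
We omit $a$ when it is $0$.
Thus $\|g\|_{\gamma,\x}$ measures smoothness at the single point $\x$, in the manner of Calder\'on and Zygmund, and $\|g\|_{\gamma,\x}\le c\|g\|_{C^\gamma}$ by Taylor's theorem.
For bounded $g$, its finiteness depends only on the values of $g$ near $\x$.

Smoothness of order $\alpha\in(0,\gamma]$ will be measured by
\be\label{bracketdef}
[g]_{\alpha,\x}=\sup_{0<r\le1}r^{\gamma-\alpha}\|g\|_{\gamma,\x,r^\gamma}.
\ee
This covers the classes used in \cite{mcc}.
Let $\Pi_n^q$ consist of the functions $P(\x)\exp(-|\x|^2/2)$ with $\deg P<n^2$.
A bounded $g$ is in $W_{\infty,\alpha}(\x_0)$ if, for every $C^\infty$ function $\phi$ supported in some fixed neighborhood of $\x_0$, the uniform distance from $\phi g$ to $\Pi_n^q$ is $O(n^{-\alpha})$.

\begin{prop}\label{classprop}
{\rm (a)} If $0<\alpha\le\gamma$, then $[g]_{\alpha,\x}\le\|g\|_{\alpha,\x}$.\\
{\rm (b)} If $0<\alpha<\gamma$ and $g\in W_{\infty,\alpha}(\x_0)$, then $[g]_{\alpha,\x}$ is bounded for $\x$ in a neighborhood of $\x_0$.
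\end{prop}

\subsection{The kernels}
For $P\in\PP^q$, $\x\in\RR^q$, and $a\ge0$, let
\be\label{udef}
u_{\x,P,a}(\y)=\mathrm{sgn}(P(\y-\x))\,\big(|P(\y-\x)|-a-|\y-\x|^\gamma\big)_+ .
\ee
This function has compact support because $k<\gamma$.
If $\|P\|_*\le1$, then by \eqref{evalbd} it is bounded by $1$ and vanishes for $|\y-\x|\ge1$.
For a measure $\nu$ and $N>0$, we define
\be\label{omegadef}
J_\nu(P)=\|P\|_*^2+N\int u_{\x,P,a}^2\,d\nu,\qquad
\omega_{N,a}(\nu;\x)=\max\{P(\bo):P\in\PP^q,\ J_\nu(P)\le1\}.
\ee

\begin{prop}\label{kernprop}
The maximum $\omega=\omega_{N,a}(\nu;\x)$ lies in $(0,1]$ and is attained at a unique $P_*$. Let $u=u_{\x,P_*,a}$, and
\be\label{kerndef}
\theta=\omega\left(1+N\int|u(\y)|(a+|\y-\x|^\gamma)\,d\nu(\y)\right)^{-1},\qquad \Phi(\y)=\Phi_{N,a}(\nu;\x,\y)=\theta Nu(\y).
\ee
{\rm (a)} We have $\theta\le\omega$, $|\Phi|\le N\omega$, $\int\Phi^2d\nu\le N\omega^2$, and
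\be\label{budget}
\theta+\int|\Phi(\y)|(a+|\y-\x|^\gamma)\,d\nu(\y)=\omega .
\ee
{\rm (b)} For $R\in\PP^q$, $\ |R(\bo)-\int\Phi(\y)R(\y-\x)\,d\nu(\y)|\le\theta\|R\|_*$.\\
{\rm (c)} For Borel functions $g$, $\ |g(\x)-\int\Phi g\,d\nu|\le(a+\omega)\|g\|_{\gamma,\x,a}$ whenever the right side is finite.\\
{\rm (d)} If $\lambda\ge1$ and $J_\nu(P)\le\lambda^2$, then $P(\bo)\le\lambda\omega$.
\end{prop}

Here too we omit $a$ when it is $0$. For lower bounds we also use
$$
\omega^\circ_N(\nu;\x)=\sup\Big\{g(\x):\|g\|_{C^\gamma}\le1,\ N\int g^2d\nu\le1\Big\}.
$$
If $g$ competes here and $R$ is its Taylor polynomial at $\x$, then $|u_{\x,R/c}|\le|g|$ and $J_\nu(R/c)\le2$ for a suitable $c$. So part (d) gives $\omega_N^\circ\le c\,\omega_N$.

\section{Recovery from arbitrary measures}\label{recoverysect}
We use the noise model of \cite{mcc}.
Let $\tau$ be a probability distribution on $\RR^q\times\Omega$, let $\mu^*$ be its marginal on $\RR^q$, and let $\F:\RR^q\times\Omega\to\RR$ be bounded and measurable.
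Let $F:\RR^q\to\RR$ be any Borel version of $\EE_\tau(\F(\y,\epsilon)\mid\y)$.
The pairs $(\y_j,\epsilon_j)$, $1\le j\le M$, are drawn independently from $\tau$, and we observe $\y_j$ and $\F_j=\F(\y_j,\epsilon_j)$.
Let $\mu_M$ be the measure that puts mass $1/M$ at each $\y_j$. Our witness function is
\be\label{estimator}
\widehat F_N(\x)=\frac1M\sum_{j=1}^M\F_j\,\Phi_N(\mu_M;\x,\y_j),\qquad\x\in\RR^q .
\ee
Throughout, $M\ge1$, $0<\delta<1/8$, and \textbf{$\mu^*$ is an arbitrary probability measure}.

\begin{theorem}\label{maintheo}
{\rm (a)} Let $N=M/\log(M/\delta)$. With probability at least $1-\delta$, for all $\x\in\RR^q$,
\be\label{uniformest}
|\widehat F_N(\x)-F(\x)|\le\big(\|F\|_{\gamma,\x}+c\|\F\|_\infty\big)\,\omega_N(\mu_M;\x),\qquad
\omega_N(\mu_M;\x)\le c\,\omega_N(\mu^*;\x).
\ee
{\rm (b)} Let $N=M/\log(1/\delta)$ and $\x\in\RR^q$. With probability at least $1-\delta$,
$$
|\widehat F_N(\x)-F(\x)|\le16\big(\|F\|_{\gamma,\x}+2\|\F\|_\infty\big)\,\omega_N(\mu^*;\x).
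$$
{\rm (c)} Let $N$ and $\x$ be as in {\rm (b)}, and let $\widetilde F$ be any estimator of $F(\x)$, which may depend on $\mu^*$.
There is a distribution with marginal $\mu^*$, labels $\pm1$, and expected label $F$ satisfying $\|F\|_{\gamma,\x}\le1$, under which
$$
|\widetilde F-F(\x)|\ge\omega_N(\mu^*;\x)/3
$$
with probability greater than $\delta$. The same holds with $\|F\|_{C^\gamma}$ and $\omega_N^\circ$ in place of $\|F\|_{\gamma,\x}$ and $\omega_N$.
\end{theorem}

So $\omega_N(\mu^*;\x)$ is the best possible accuracy at $\x$, and it remains to find its size.
For this purpose we define the \textbf{effective mass} at scale $r\in(0,1]$ by
\be\label{massdef}
\m(\x,r)=\inf\Big\{\mu^*\big(\{\y:|P(\y-\x)|\ge2r^\gamma+|\y-\x|^\gamma\}\big):\ P\in\PP^q,\ \|P\|_*\le1,\ P(\bo)\ge3Dr^\gamma\Big\},
\ee
with the value $1$ if there is no such $P$. It will play the part that $\mu^*(\BB(\x,r))$ plays in local averaging.

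\begin{theorem}\label{ratetheo}
Let $1\le d\le q$, and let $\Psi:[0,1]^d\to\RR^q$ be Lipschitz with finite $C^\gamma$ norm.
Let $\sigma$ be any measure on $[0,1]^d$ with $\sigma\circ\Psi^{-1}\le\mu^*$.
There is a Borel function $\rho:[0,1]^d\to[0,1]$, depending only on $\sigma$, $q$, and $\gamma$, such that
\be\label{weaktype}
\sigma(\{\rho<t\})\le ct,\qquad t>0,
\ee
and for all $\bs\in[0,1]^d$, $0<r\le1$, and $N>0$,
\be\label{rateest}
\m(\Psi(\bs),r)\ge c_1\rho(\bs)r^d,\qquad \omega_N(\mu^*;\Psi(\bs))\le c_2\big(N\rho(\bs)\big)^{-\gamma/(2\gamma+d)}.
\ee
Here $c_1,c_2$ may also depend on $\Psi-\Psi(\bo)$. If $\sigma$ is at least $b$ times the Lebesgue measure, then $\rho\ge cb$ everywhere.
\end{theorem}

Partition $\RR^q$ into half-open unit cubes with integer vertices, which we call lattice cubes.
On each of them, take $d=q$, let $\Psi$ be a translation, and let $\sigma$ correspond to the restriction of $\mu^*$.
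Theorems~\ref{maintheo} and \ref{ratetheo} then answer the question in \cite{mcc}.

\begin{cor}\label{maincor}
For every probability measure $\mu^*$ on $\RR^q$ and every $\gamma>0$, there is a function $\rho:\RR^q\to[0,1]$ with the following properties.
For each lattice cube $Q$ and $t>0$, $\mu^*(\{\x\in Q:\rho(\x)<t\})\le ct$; in particular, $\rho>0$ $\mu^*$-almost everywhere.
For every $\tau$ with marginal $\mu^*$, every $\F$, and $N=M/\log(M/\delta)$, with probability at least $1-\delta$,
\be\label{mainest}
|\widehat F_N(\x)-F(\x)|\le c\big(\|\F\|_\infty+\|F\|_{\gamma,\x}\big)\left(\frac{\log(M/\delta)}{M\rho(\x)}\right)^{\gamma/(2\gamma+q)}\quad\mbox{for all }\x\in\RR^q.
\ee
For a single given $\x$, one may replace $\log(M/\delta)$ by $\log(1/\delta)$ throughout.
\end{cor}

\begin{rem}{\rm
The rate in \eqref{mainest}, including the logarithm, is optimal already for the uniform distribution on a cube \cite{stone}.
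The bound on $\mu^*(\{\rho<t\})$ is, up to the constant, the one satisfied by a true density.
Small values of $\rho$ cannot be excluded, by part (a) of the next theorem.
\qed}\end{rem}

A measure that is locally of lower dimension should permit a faster rate, even if it is not carried by a manifold. For $N\ge1$, let
$$
r_N(\x)=\inf\{r\in(0,1]:Nr^{2\gamma}\mu^*(\BB(\x,r))\ge1\},
$$
with the value $1$ if there is no such $r$. This is the familiar radius at which bias and noise balance \cite{gaiffas,schmidt}.

\begin{theorem}\label{testtheo}
Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing.\\
{\rm (a)} For all $\x$ and $N\ge1$, $\omega^\circ_N(\mu^*;\x)\ge c\,r_N(\x)^\gamma$. If $\gamma\le1$, then $\omega_N(\mu^*;\x)\le2r_N(\x)^\gamma$.\\
{\rm (b)} Let $\gamma>1$ and $S=\sum_{j\ge0}1/\psi(j)<\infty$. For every $\mu^*$ there is $\kappa:\RR^q\to[0,1]$, with $\mu^*(\{\kappa<t\})\le cSt$ for $0<t\le1$, such that for all $\x$, $0<r\le1$, and $N\ge1$,
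\be\label{localest}
\m(\x,r)\ge\frac{\kappa(\x)\,\mu^*(\BB(\x,r))}{\psi(\log_2(1/r))},\qquad
\omega_{N\psi(\log N)}(\mu^*;\x)\le\frac{3D}{\sqrt{\kappa(\x)}}\,r_N(\x)^\gamma .
\ee
{\rm (c)} Let $\gamma>1$ and $\sum_j1/\psi(j)=\infty$. There is a compactly supported $\mu^*$ such that
$$
\limsup_{N\to\infty}\frac{\omega^\circ_{N\psi(\log N)}(\mu^*;\x)}{r_N(\x)^\gamma}=\infty\qquad\mbox{for $\mu^*$-almost every }\x .
$$
\end{theorem}

\begin{rem}{\rm
For example, oversampling by $\log N(\log\log N)^2$ always gives the accuracy $O(r_N(\x)^\gamma)$ almost everywhere, and oversampling by $\log N\log\log N$ does not.
By Theorem~\ref{maintheo}(c), the failure applies to every estimator, even when $\mu^*$ is known and $F$ is smooth on all of $\RR^q$.
\qed}\end{rem}

Finally, we return to the function $Ff$ estimated in \cite{mcc}. The choice $\F\equiv1$ gives an estimator of $f$.

\begin{theorem}\label{densitytheo}
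Let $\nu$ be any measure, $d\mu^*=f\,d\nu$, and $\widehat G(\x)=M^{-1}\sum_j\F_j\Phi_{N,a}(\nu;\x,\y_j)$.\\
{\rm (a)} Let $a=0$ and $N=M/\log(M/\delta)$. With probability at least $1-\delta$, for all $\x$,
$$
|\widehat G(\x)-(Ff)(\x)|\le\Big(\|Ff\|_{\gamma,\x}+c\|\F\|_\infty\big(1+\sup_{\BB(\x,1)}\sqrt f\,\big)\Big)\,\omega_N(\nu;\x).
$$
{\rm (b)} Let $\nu$ be the Lebesgue measure, $n\ge1$, $a=n^{-\gamma}$, $N=n^{2\gamma+q}$, and $\ell=\log(nM/\delta)$. With probability at least $1-\delta$, for all $\x$ and $0<\alpha\le\gamma$,
$$
|\widehat G(\x)-(Ff)(\x)|\le c\,[Ff]_{\alpha,\x}\,n^{-\alpha}+c\|\F\|_\infty n^q\left(\sqrt{\frac{\ell\,\mu^*(\BB(\x,c/n))}{M}}+\frac\ell M\right).
$$
\end{theorem}

\begin{rem}{\rm
In (a), Theorems~\ref{ratetheo} and \ref{testtheo} apply to $\nu$ after restriction to a ball and normalization.
Part (b) is of a standard kind, and is included for comparison.
Under the hypothesis $Ff\in W_{\infty,\alpha}(\x_0)$ of \cite{mcc}, take $\gamma>\alpha$, use Proposition~\ref{classprop}(b), and bound the measure of the ball by $1$.
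With $n=(M/\log M)^{1/(2\alpha+2q)}$ this gives the rate of \cite[Theorem~3.1]{mcc} in a neighborhood of $\x_0$.
If $f$ is bounded there, the choice $n=(M/\log M)^{1/(2\alpha+q)}$ gives the optimal rate.
\qed}\end{rem}

\section{Algorithms}\label{algsect}
\subsection{Computing the kernel and the decision}
For $\nu=\mu_M$, \eqref{omegadef} is a convex program in $\dim\PP^q$ unknowns. It involves only the points $\y_j\in\BB(\x,1)$, and no labels.
By \eqref{lagrange} below, $P_*$ is a combination of $\K_\bo$ and the $\K_{\y_j-\x}$.
In high dimensions one can therefore work with at most $M+1$ unknowns and the inner products $(\y_i-\x)\cdot(\y_j-\x)$.

Suppose that the labels are $\pm1$, and that $\|F\|_{\gamma,\x}\le L$ on a region of interest.
Assign the class $\mathrm{sgn}\,\widehat F_N(\x)$ to those $\x$ in the region for which
$$
|\widehat F_N(\x)|>(L+c)\,\omega_N(\mu_M;\x),
$$
with $N$ and $c$ as in Theorem~\ref{maintheo}(a). Given $L$, this threshold is computed from the data.
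With probability at least $1-\delta$, every assigned class agrees with $\mathrm{sgn}\,F$, and a class is assigned at every point of the region where $|F(\x)|>c_1(L+1)\omega_N(\mu^*;\x)$.

\subsection{Unknown smoothness}
Suppose we know only that the local smoothness lies in an interval $[\gamma_0,\gamma]$, $\gamma_0>0$.
Here and in the proof of Theorem~\ref{adapttheo}, constants may depend on $\gamma_0$.
Let $\ell=\log(M/\delta)$. We use a selection rule of the Goldenshluger--Lepski type \cite{gl} at each $\x$.
\begin{enumerate}
\item List the pairs $i=(r,b)$ of powers of $1/2$ with $\frac12M^{-1/(2\gamma_0)}\le r\le1$ and $1/M\le b\le1$. For each, put $a=r^\gamma$ and $N=1/(a^2b)$.
\item Keep the pairs with $\omega_{N,a}(\mu_M;\x)\le3Da$. The pair $(1,1)$ is always kept.
\item For each kept pair, compute $F_i=M^{-1}\sum_j\F_j\Phi_{N,a}(\mu_M;\x,\y_j)$ and $e_i=c^*\|\F\|_\infty\sqrt{\ell/(Mb)}$.
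\item Let $\Delta_i$ be the maximum of $(|F_i-F_{i'}|-e_i-e_{i'})_+$ over the kept pairs $i'=(r',b')$ with $r'\le r$.
\item Return $F^\sharp(\x)=F_i$, where $i$ is the first kept pair that minimizes $\Delta_i+e_i$.
\end{enumerate}

\begin{theorem}\label{adapttheo}
There is a constant $c^*$ such that, with probability at least $1-\delta$, for all $\x\in\RR^q$ and $\alpha\in[\gamma_0,\gamma]$,
\be\label{adaptest}
|F^\sharp(\x)-F(\x)|\le c\big(\|\F\|_\infty+[F]_{\alpha,\x}\big)\inf_{0<r\le1}\left\{r^\alpha+\sqrt{\frac{\log(M/\delta)}{M\,\m(\x,r)}}\right\}.
\ee
\end{theorem}

By \eqref{rateest}, at $\x=\Psi(\bs)$ the infimum is at most a constant times $(\ell/(M\rho(\bs)))^{\alpha/(2\alpha+d)}$ as soon as $M\rho(\bs)\ge\ell$.
In particular, $F^\sharp$ attains the rate of Corollary~\ref{maincor} with a smoothness $\alpha$ that varies from point to point.

\section{Examples}\label{exsect}
\subsection{Unions of manifolds}
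Let $\Psi_i:[0,1]^{d_i}\to\RR^q$ be finitely many maps as in Theorem~\ref{ratetheo}.
Suppose that $\mu^*$ dominates a positive multiple of the image of the Lebesgue measure under each of them.
The pieces may have boundaries, may cross, and may have different dimensions, and the rest of $\mu^*$ is arbitrary.
Then, for fixed $\delta$, the error of $\widehat F_N$ is $O((\log M/M)^{\gamma/(2\gamma+d_i)})$ uniformly on any part of the $i$-th piece where $\|F\|_{\gamma,\x}$ is bounded.
This includes compact smooth manifolds with a density bounded below.
In contrast to \cite{direct,modowd}, $\gamma$ is unrestricted, the dimension is not needed, and the density need not be smooth.
Those papers also estimate the density on the unknown manifold, which we do not.

\subsection{Local dimension}
Let $\gamma>1$, and consider the points at which $\log\mu^*(\BB(\x,r))/\log r$ has a finite limit $d(\x)$ as $r\to0$.
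At such a point, $r_N(\x)=N^{-1/(2\gamma+d(\x))+o(1)}$.
Theorem~\ref{testtheo} with $\psi(t)=1+t^2$ shows that, at $\mu^*$-almost all of these points,
$$
\omega_N(\mu^*;\x)=N^{-\gamma/(2\gamma+d(\x))+o(1)},
$$
and likewise for $\omega_N^\circ$.
If $[F]_{\alpha,\x}<\infty$ for some $\alpha=\alpha(\x)\in[\gamma_0,\gamma]$, then for fixed $\delta$ the bound \eqref{adaptest} is at most $M^{-\alpha(\x)/(2\alpha(\x)+d(\x))+o(1)}$.
Neither $d(\x)$, which may be fractional, nor $\alpha(\x)$ enters the construction.

\section{Proofs}\label{pfsect}
Section~\ref{depthsect} is purely geometric. It shows that, at most points of an arbitrary measure, a polynomial that is large at the point must be large on a set of substantial measure, and that this holds at all scales at once.
Section~\ref{kernsect} establishes the properties of the kernels, and Section~\ref{ratesect} combines the two.
The sample enters only in Sections~\ref{probsect} and \ref{mainpfsect}.

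\subsection{A maximal inequality}\label{depthsect}
Let $1\le d\le q$, and let $\sigma$ be a finite measure on $[0,1]^d$.
Dyadic cubes are taken half-open, with the upper faces of $[0,1]^d$ adjoined, so that each generation is a partition. The volume of $Q$ is $|Q|$.
For $\bs\in Q$, let
\be\label{depthdef}
\dep_\sigma(Q,\bs)=\inf_{T\in\PP^d}\sigma\big(\{\bt\in Q:D|T(\bt)|\ge|T(\bs)|\}\big),\qquad
\rho(\bs)=\inf_{Q\ni\bs}\frac{\dep_\sigma(Q,\bs)}{|Q|},
\ee
where $Q$ runs over the dyadic cubes.
For fixed $T$, the measure in \eqref{depthdef} is upper semicontinuous in $\bs\in Q$. Hence so is $\dep_\sigma(Q,\cdot)$, and $\rho$ is a Borel function.

The first quantity is a relaxed polynomial version of Tukey's half-space depth \cite{tukey}.
To estimate it on one cube we combine two well-known devices: points maximizing a determinant (Fekete points, or barycentric spanners \cite{awerbuch}), and the leave-one-out argument of learning theory \cite{haussler}.

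\begin{lemma}\label{depthlemma}
For every dyadic cube $Q$ and $\eta\ge0$, $\ \sigma(\{\bs\in Q:\dep_\sigma(Q,\bs)<\eta\})\le4D\eta$.
\end{lemma}

\begin{Proof}
By homogeneity we may assume that $\sigma(Q)=1$, and then that $0<\eta\le1/2$.
Let $n=\lfloor1/\eta\rfloor$, and draw $\bt_0,\dots,\bt_n$ independently from $\sigma|_Q$.
Call an index $i$ \emph{exposed} if some $T\in\PP^d$ satisfies $D|T(\bt_j)|<|T(\bt_i)|$ for all $j\ne i$.

The evaluations at the points $\bt_j$ span a space of functionals on $\PP^d$ of dimension at most $D$.
Choose among them a basis whose determinant is largest in absolute value.
By Cramer's rule, each of the others is a combination of this basis with coefficients in $[-1,1]$, so its index is not exposed.
Thus at most $D$ indices are exposed. By symmetry, $0$ is exposed with probability at most $D/(n+1)\le D\eta$.

On the other hand, if $\dep_\sigma(Q,\bt_0)<\eta$, there is a $T$ for which $\{\bt\in Q:D|T(\bt)|\ge|T(\bt_0)|\}$ has measure less than $\eta$.
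With conditional probability at least $(1-\eta)^n\ge1/4$, the points $\bt_1,\dots,\bt_n$ all avoid this set, and then $0$ is exposed.
Comparing the two estimates proves the lemma.
\end{Proof}

The lemma bounds the contribution of each generation to $\sigma(\{\rho<t\})$ by $4Dt$. The next theorem shows that all generations together cost only a constant factor more.

\begin{theorem}\label{maximaltheo}
For every finite measure $\sigma$ on $[0,1]^d$ and $t>0$, $\ \sigma(\{\rho<t\})\le ct$.
If $\sigma$ is at least $b$ times the Lebesgue measure, then $\rho\ge cb$.
\end{theorem}

\begin{Proof}
By Markov's inequality for polynomials, there is an integer $m=m(d,k)\ge1$ with the following property.
Let $\mathcal C(Q)$ be the set of the $K=2^{md}$ dyadic subcubes lying $m$ generations below $Q$.
Then every $T\in\PP^d$ satisfies $|T|\ge\frac12\sup_Q|T|$ throughout some member of $\mathcal C(Q)$.
Since $D\ge2$,
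\be\label{mincube}
\dep_\sigma(Q,\bs)\ge\min_{Q'\in\mathcal C(Q)}\sigma(Q'),\qquad\bs\in Q.
\ee
This proves the second assertion.

Let $E=\{\rho<t\}$ and $\sigma'=\sigma|_E$.
Depth can only decrease when the measure is restricted. So every $\bs\in E$ belongs to one of the sets
$$
E_Q=\{\bs\in Q:\dep_{\sigma'}(Q,\bs)<t|Q|\}.
$$
Call $Q$ \emph{balanced} if $\sigma'(Q')\ge\sigma'(Q)/(2K)$ for all $Q'\in\mathcal C(Q)$.

If $Q$ is balanced and $E_Q\ne\emptyset$, then \eqref{mincube} for $\sigma'$ gives $\sigma'(Q)<2Kt|Q|$.
The maximal dyadic cubes satisfying this last inequality are disjoint. Hence the union of the sets $E_Q$ over balanced $Q$ has $\sigma'$-measure at most $2Kt$.

For the other cubes, Lemma~\ref{depthlemma} gives
\be\label{geomean}
\sigma'(E_Q)\le\min\big(\sigma'(Q),4Dt|Q|\big)\le\sqrt{4Dt}\;w(Q),\qquad w(Q)=\sqrt{\sigma'(Q)|Q|}.
\ee
We sum these by telescoping Hellinger affinities, the quantities familiar from Kakutani's theorem \cite{kakutani}.
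If $Q$ is not balanced, then $\sigma'(Q)>0$, and one of the numbers $p_{Q'}=\sigma'(Q')/\sigma'(Q)$ is less than $1/(2K)$. Therefore
$$
\sum_{Q'\in\mathcal C(Q)}\frac{w(Q')}{w(Q)}=\sum_{Q'}\sqrt{\frac{p_{Q'}}K}=1-\frac12\sum_{Q'}\Big(\sqrt{p_{Q'}}-\frac1{\sqrt K}\Big)^2\le1-\frac1{24K}.
$$
For every $Q$ we have $\sum_{Q'\in\mathcal C(Q)}w(Q')\le w(Q)$, by the Cauchy--Schwarz inequality.
Let $H_j$ be the sum of $w$ over generation $j$. The same inequality gives $H_j\le\sqrt{\sigma(E)}$, and so
$$
\sum_{Q\ \mathrm{not\ balanced}}w(Q)\le24K\sum_{j\ge0}(H_j-H_{j+m})\le24Km\sqrt{\sigma(E)}.
$$
Together with \eqref{geomean}, this yields
$$
\sigma(E)=\sigma'(E)\le2Kt+48Km\sqrt{Dt\,\sigma(E)}.
$$
As $\sigma(E)$ is finite, it follows that $\sigma(E)\le ct$.
\end{Proof}

\subsection{Proofs of the propositions in Section~\ref{backsect}}\label{kernsect}
\noindent\textsc{Proof of Proposition~\ref{classprop}.}
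Part (a) follows from $|\z|^\alpha\le r^{\alpha-\gamma}(r^\gamma+|\z|^\gamma)$ and $r^{\alpha-\gamma}\ge1$.

For (b), we use the Bernstein inequality $\||\nabla V|\|_\infty\le cn\|V\|_\infty$ for $V\in\Pi_n^q$, $n\ge1$ \cite[Proposition~2.1(c)]{mcc}.
The partial derivatives of $V$ lie in $\Pi_{2n}^q$, so iteration bounds the derivatives of order $i\le k+1$ by $cn^i\|V\|_\infty$. Hence $\|V\|_{C^\gamma}\le cn^\gamma\|V\|_\infty$.
Choose an admissible $\phi$ equal to $1$ on $\BB(\x_0,2r_0)$, and $G_j\in\Pi^q_{2^j}$ with $\|\phi g-G_j\|_\infty=O(2^{-j\alpha})$.
Summing over the differences $G_{i+1}-G_i$ gives $\|G_j\|_{C^\gamma}=O(2^{j(\gamma-\alpha)})$.
For $2^{-j-1}<r\le2^{-j}$ we obtain, uniformly in $\x$,
$$
\|\phi g\|_{\gamma,\x,r^\gamma}\le c\|G_j\|_{C^\gamma}+r^{-\gamma}\|\phi g-G_j\|_\infty=O(r^{\alpha-\gamma}).
$$
Finally, $\|g-\phi g\|_{\gamma,\x}\le r_0^{-\gamma}\|g-\phi g\|_\infty$ for $\x\in\BB(\x_0,r_0)$.
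\qed

\noindent\textsc{Proof of Proposition~\ref{kernprop}.}
The functional $J_\nu$ is strictly convex, coercive, and continuously differentiable, and $J_\nu(0)=0$.
So the maximizer exists and is unique, $\omega>0$, and $J_\nu(P_*)=1$. By \eqref{evalbd}, $\omega\le1$.
The gradient of $J_\nu$ at $P_*$ is not zero, so there is a Lagrange multiplier $\theta'$ with
\be\label{lagrange}
R(\bo)=\theta'\Big(\langle P_*,R\rangle_*+N\int u(\y)R(\y-\x)\,d\nu(\y)\Big),\qquad R\in\PP^q .
\ee
Take $R=P_*$, and note that $u(\y)P_*(\y-\x)=u(\y)^2+|u(\y)|(a+|\y-\x|^\gamma)$.
Since $J_\nu(P_*)=1$, this shows that $\theta'=\theta$.

Part (a) follows from \eqref{kerndef}, $|u|\le1$, and $N\int u^2d\nu\le1$.
Part (b) follows from \eqref{lagrange} and $\|P_*\|_*\le1$.
If $R$ and $L$ are as in \eqref{normdef}, then (b) and \eqref{budget} give
$$
\Big|g(\x)-\int\Phi g\,d\nu\Big|\le La+L\theta+L\int|\Phi(\y)|(a+|\y-\x|^\gamma)\,d\nu(\y)=L(a+\omega),
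$$
which is (c).
For $\lambda\ge1$ we have $|u_{\x,P/\lambda,a}|\le|u_{\x,P,a}|/\lambda$. Hence $J_\nu(P/\lambda)\le J_\nu(P)/\lambda^2$, which gives (d).
\qed

\subsection{Proofs of Theorems~\ref{ratetheo} and \ref{testtheo}}\label{ratesect}
\begin{lemma}\label{masslemma}
{\rm (a)} $\m(\x,r)$ is nondecreasing in $r$.\\
{\rm (b)} For $0<r\le1$, $\ \omega_N(\mu^*;\x)\le3D\max\{r^\gamma,(N\m(\x,r))^{-1/2}\}$.\\
{\rm (c)} Let $\Psi$ and $\sigma$ be as in Theorem~\ref{ratetheo}. There is $C\ge1$, depending only on $q$, $\gamma$, and $\Psi-\Psi(\bo)$, such that
$\m(\Psi(\bs),r)\ge\dep_\sigma(Q,\bs)$ whenever $\bs\in Q$ and the side of $Q$ is at most $r/C$.
\end{lemma}

\begin{Proof}
(a) Let $r'<r$, and let $P$ compete in \eqref{massdef} at scale $r$.
Then $(r'/r)^\gamma P$ competes at scale $r'$, and its set in \eqref{massdef} is contained in that of $P$.

(b) Write $\omega=\omega_N(\mu^*;\x)$, and suppose that $\lambda=\omega/(3Dr^\gamma)>1$.
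Then $P_*/\lambda$ competes in \eqref{massdef}.
So $|u_{\x,P_*}|\ge2\lambda r^\gamma=2\omega/(3D)$ on a set of measure at least $\m(\x,r)$. Now use $N\int u_{\x,P_*}^2d\mu^*\le1$.

(c) Let $\x=\Psi(\bs)$, and let $P$ compete in \eqref{massdef}.
The $C^\gamma$ norm of $\bt\mapsto P(\Psi(\bt)-\x)$ is bounded independently of $P$ and $\bs$.
Let $T\in\PP^d$ be its Taylor polynomial at $\bs$. Since $\Psi$ is Lipschitz, for $C$ large enough we have
$$
|P(\Psi(\bt)-\x)-T(\bt)|+|\Psi(\bt)-\x|^\gamma\le r^\gamma,\qquad\bt\in Q.
$$
Now $T(\bs)=P(\bo)\ge3Dr^\gamma$. If $\bt\in Q$ and $D|T(\bt)|\ge|T(\bs)|$, then $|T(\bt)|\ge3r^\gamma$, and hence $\Psi(\bt)$ lies in the set in \eqref{massdef}.
The claim follows from $\sigma\circ\Psi^{-1}\le\mu^*$.
\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{ratetheo}.}
Take $\rho$ from \eqref{depthdef}; then $\rho\le\sigma([0,1]^d)\le1$.
Theorem~\ref{maximaltheo} gives \eqref{weaktype} and the last assertion.
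The first estimate in \eqref{rateest} follows from Lemma~\ref{masslemma}(c), used with a cube whose side lies in $(r/(2C),r/C]$.
If $N\rho(\bs)\ge1$, the second follows from Lemma~\ref{masslemma}(b) with $r=(N\rho(\bs))^{-1/(2\gamma+d)}$. Otherwise it follows from $\omega_N\le1$.
\qed

\noindent\textsc{Proof of Theorem~\ref{testtheo}.}
Write $r_N=r_N(\x)$. We have $r_N\ge N^{-1/(2\gamma)}$. Since balls are closed,
\be\label{balance}
Nr_N^{2\gamma}\mu^*(\BB(\x,r_N))\ge1\qquad\mbox{if }r_N<1 .
\ee
The upper bounds for $\omega$ in (a) and (b) are trivial if $r_N=1$.
Fix a $C^\infty$ function $\chi:\RR^q\to[0,1]$ that equals $1$ for $|\z|\le1/4$ and $0$ for $|\z|\ge1/2$.

(a) Let $r=r_N/2$. For small $c$, the function $cr^\gamma\chi((\cdot-\x)/r)$ competes in the definition of $\omega_N^\circ$, which proves the first claim.
If $\gamma\le1$, then $P_*$ is the constant $\omega_N$.
If this exceeded $2r_N^\gamma$, then $u_{\x,P_*}>r_N^\gamma$ on $\BB(\x,r_N)$, and \eqref{balance} would give $J_{\mu^*}(P_*)>1$.

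(b) We use Lemmas~\ref{depthlemma} and \ref{masslemma}(c) on each lattice cube, with $\Psi$ a translation.
Choose $j_0$ with $2^{j_0-1}\ge C$.
For $j\ge0$, let $Q_j(\x)$ be the dyadic cube of side $2^{-j-j_0}$ containing $\x$.
For a cube $Q$ of this size, let $Q^+$ be the set of points within distance $2^{-j}$ of $Q$.
For each $j$ these sets have bounded overlap, so $\sum_Q\mu^*(Q^+)\le c$.
Let $\kappa(\x)$ be the largest $t\in[0,1]$ such that
$$
\dep_{\mu^*}(Q_j(\x),\x)\ge t\,\mu^*(Q_j(\x)^+)/\psi(j)\qquad\mbox{for all }j\ge0 .
$$
By Lemma~\ref{depthlemma}, the $j$-th inequality fails on a set of measure at most $ct/\psi(j)$. Hence $\mu^*(\{\kappa<t\})\le cSt$.

If $2^{-j-1}<r\le2^{-j}$, then $\BB(\x,r)\subset Q_j(\x)^+$ and $j\le\log_2(1/r)$. So Lemma~\ref{masslemma}(c) gives the first estimate in \eqref{localest}.
Since $\gamma>1$, we have $\log_2(1/r_N)\le\log N$.
With \eqref{balance}, this gives $N\psi(\log N)\,\m(\x,r_N)\ge\kappa(\x)r_N^{-2\gamma}$, and Lemma~\ref{masslemma}(b) gives the second estimate.

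(c) As $\psi$ is monotone, $\sum_j1/\psi(Aj)=\infty$ for every $A>0$.
We can therefore choose a nondecreasing sequence $K_j\ge4$, tending to infinity and constant on sufficiently long blocks, such that the nonincreasing sequence
$$
p_j=\frac1{2K_j^{2\gamma}\,\psi(3\gamma j\log K_j)},\qquad j\ge0,
$$
has infinite sum. Let $\lambda_0=1$ and $\lambda_{j+1}=\lambda_j/K_j$.

We construct $\mu^*$ on the segment $[0,1]$ of the first coordinate axis, which is the interval of generation $0$.
An interval of generation $j$ has length $\lambda_j$. Its two children are the subintervals of length $\lambda_{j+1}$ at its ends.
The right child receives the fraction $p_j$ of its mass, and the left child the rest.
Distinct intervals of generation $j\ge1$ are at distance at least $\lambda_{j-1}/2$.

Let $I_j(\x)$ be the interval of generation $j$ containing $\x$.
The set where $\mu^*(I_j(\x))<4^{-j}$ has measure at most $2^{-j}$, and the choices of a child at different generations are independent under $\mu^*$.
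By the two Borel--Cantelli lemmas, for almost every $\x$ there are infinitely many $j\ge1$ such that $I=I_j(\x)$ has mass at least $4^{-j}$ and $\x$ lies in its right child.
For such a $j$, put $N=1/(\lambda_j^{2\gamma}\mu^*(I))$. Then
$$
r_N(\x)\le\lambda_j,\qquad \log N\le2\gamma j\log K_j+j\log4\le3\gamma j\log K_j .
$$

Let $\z$ be the left endpoint of $I$, and
$$
g(\y)=c_0\lambda_{j-1}^{\gamma-1}(y_1-z_1)\,\chi\big((\y-\z)/\lambda_{j-1}\big).
$$
By scaling, $\|g\|_{C^\gamma}\le1$ for a suitable $c_0\in(0,1]$ independent of $j$.
The last factor is $1$ on $I$ and $0$ on the other intervals of generation $j$.
If $\y\in I$, and $i\ge j$ is the first index for which $\y$ lies in the right child of $I_i(\y)$, then $y_1-z_1\le\lambda_i$. Hence
$$
\int_I(y_1-z_1)^2d\mu^*(\y)\le\mu^*(I)\sum_{i\ge j}p_i\lambda_i^2\le2p_j\lambda_j^2\mu^*(I).
$$
It follows that
$$
N\psi(\log N)\int g^2d\mu^*\le2p_jK_{j-1}^{2\gamma-2}\psi(\log N)\le1 .
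$$
Since $x_1-z_1\ge\lambda_j/2$, we conclude that
$$
\omega^\circ_{N\psi(\log N)}(\mu^*;\x)\ge g(\x)\ge\tfrac12c_0K_{j-1}^{\gamma-1}\lambda_j^\gamma\ge\tfrac12c_0K_{j-1}^{\gamma-1}r_N(\x)^\gamma .
$$
Both $N$ and $K_{j-1}^{\gamma-1}$ tend to infinity with $j$.
\qed

\subsection{Probabilistic estimates}\label{probsect}
We need two standard inequalities. The first is Bernstein's inequality in a Hilbert space, in the form given in \cite[Lemma~2]{smale}.
If $Z_1,\dots,Z_M$ are independent copies of $Z$, $\|Z\|\le B$, and $0<\eta<1$, then with probability at least $1-\eta$,
\be\label{bernstein}
\Big\|\frac1M\sum_jZ_j-\EE Z\Big\|\le\frac{2B\log(2/\eta)}M+\sqrt{\frac{2\,\EE\|Z\|^2\log(2/\eta)}M}.
\ee
The second is Hoeffding's inequality, applied conditionally on $\y_1,\dots,\y_M$.
If the function $h$ depends only on these points, then with probability at least $1-\eta$,
\be\label{hoeffding}
\Big|\frac1M\sum_j(\F_j-F(\y_j))h(\y_j)\Big|\le\|\F\|_\infty\|h\|_{L^2(\mu_M)}\sqrt{\frac{2\log(2/\eta)}M}.
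\ee
The next lemma makes these uniform over $\RR^q$, with no condition on the tails of $\mu^*$.

\begin{lemma}\label{uniflemma}
Let $h_{\x,v}:\RR^q\to[-1,1]$ be Borel functions, where $\x\in\RR^q$, and $v$ ranges over a subset of the unit ball of a normed space of dimension at most $D+1$.
Suppose that $h_{\x,v}(\y)=0$ for $|\y-\x|\ge1$, and that for some $A\ge1$,
\be\label{holder}
\|h_{\x,v}-h_{\x',v'}\|_\infty\le A\big(|\x-\x'|+\|v-v'\|\big)^{\min(1,\gamma)}.
\ee
Let $\ell=\log(AM/\delta)$. With probability at least $1-\delta$, every $h$ in this family satisfies
\begin{align}
\Big|\frac1M\sum_j(\F_j-F(\y_j))h(\y_j)\Big|&\le c\|\F\|_\infty\sqrt{\ell/M}\,\big(\|h\|_{L^2(\mu_M)}+1/A\big),\label{unif1}\\
\Big|\frac1M\sum_j\F_jh(\y_j)-\int Fh\,d\mu^*\Big|&\le c\|\F\|_\infty\big(\sqrt{\ell/M}\,\|h\|_{L^2(\mu^*)}+\ell/M\big),\label{unif2}\\
\int h^2d\mu^*&\le2\int h^2d\mu_M+c\,\ell/M.\label{unif3}
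\end{align}
\end{lemma}

\begin{Proof}
It suffices to prove each inequality with probability at least $1-\delta/3$.
For each lattice cube $Q$, consider the subfamily with $\mathrm{dist}(\x,Q)\le1$. It includes every member that is not identically zero on $Q$.
By \eqref{holder}, it contains a $1/(AM)$-net $\mathcal N_Q$ in the supremum norm with $\log|\mathcal N_Q|\le c\ell$.

For \eqref{unif1}, condition on the $\y_j$, and apply \eqref{hoeffding} with a union bound to the nets of the at most $M$ cubes that contain a sample point.
Passing from a net element to a function within $1/(AM)$ of it changes the left side by at most $2\|\F\|_\infty/(AM)$, and the norm by at most $1/(AM)$.
The remaining functions vanish at all sample points.

For \eqref{unif2}, call $Q$ heavy if $\mu^*(Q)>1/M$, and light otherwise. There are at most $M$ heavy cubes.
Applying \eqref{bernstein} to their nets proves \eqref{unif2}, with probability at least $1-\delta/6$, for all $h$ that are nonzero somewhere on a heavy cube.
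Every other $h$ vanishes outside a union of at most $3^q$ light cubes.
The probability that some light cube contains at least $n\ge1$ sample points is at most
$$
\sum_{Q\ \mathrm{light}}\frac{(M\mu^*(Q))^n}{n!}\le\frac M{n!},
$$
which is less than $\delta/6$ for some $n\le c\ell$.
Outside this event, for such $h$, both terms on the left of \eqref{unif2} are at most $c\|\F\|_\infty\ell/M$ in absolute value.

Finally, apply \eqref{unif2} with $\F\equiv1$ to the squares $h^2$, which satisfy \eqref{holder} with $2A$.
Since $h^4\le h^2$, the inequality of the arithmetic and geometric means gives \eqref{unif3}.
\end{Proof}

The functions $u_{\x,P,a}$ with $\|P\|_*\le1$ and $0\le a\le1$ satisfy the hypotheses of the lemma, with $v=(P,a)$ and any $A\ge c$.
Indeed, $(s,b)\mapsto\mathrm{sgn}(s)(|s|-b)_+$ is $1$-Lipschitz in each variable for $b\ge0$, the functions $P(\z)$ and $|\z|^\gamma$ are H\"older of order $\min(1,\gamma)$ on $|\z|\le1$, and $u_{\x,P,a}(\y)=0$ for $|\y-\x|\ge1$.

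\subsection{Proofs of Theorems~\ref{maintheo}, \ref{densitytheo}, and \ref{adapttheo}}\label{mainpfsect}
\noindent\textsc{Proof of Theorem~\ref{maintheo}.}
Let $\omega,\theta,\Phi$ refer to $\mu^*$, and $\hat\omega,\hat\theta,\hat\Phi,\hat P,\hat u$ to $\mu_M$, all at the point $\x$ and with $a=0$. Here $\hat P$ is the maximizer.
Proposition~\ref{kernprop}(c) with $\nu=\mu_M$ gives
\be\label{split}
|\widehat F_N(\x)-F(\x)|\le\|F\|_{\gamma,\x}\,\hat\omega+\Big|\frac1M\sum_j(\F_j-F(\y_j))\hat\Phi(\y_j)\Big|.
\ee

(a) Apply Lemma~\ref{uniflemma} to the functions $u_{\x,P}$ with $A=cM$. Then $\ell/M\le c/N$ and $1/A\le N^{-1/2}$.
Since $\hat\Phi=\hat\theta N\hat u$ and $\|\hat u\|_{L^2(\mu_M)}\le N^{-1/2}$, \eqref{unif1} bounds the last term in \eqref{split} by $c\|\F\|_\infty\hat\omega$.
By \eqref{unif3}, $J_{\mu^*}(\hat P)\le2J_{\mu_M}(\hat P)+c\le c_1$.
So Proposition~\ref{kernprop}(d) gives $\hat\omega=\hat P(\bo)\le c\,\omega$.

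(b) We use the kernel of $\mu^*$ to bound $\hat\omega$. Consider the three functions of $\y$
$$
\Phi(\y)\K_{\y-\x}\in\PP^q,\qquad|\Phi(\y)|\,|\y-\x|^\gamma,\qquad\Phi(\y)^2/(N\omega).
$$
Each has norm at most $|\Phi(\y)|$. Hence each is bounded by $N\omega$ and has second moment at most $N\omega^2$.
Use \eqref{bernstein} with $\eta=\delta/4$, noting that $\log(8/\delta)\le2M/N$.
With probability at least $1-3\delta/4$, each of the three empirical means is within $6\omega$ of its expectation.
On this event $\int\Phi^2d\mu_M\le7N\omega^2$.
By Proposition~\ref{kernprop}(b), the bound $|\hat P(\y-\x)|\le|\y-\x|^\gamma+|\hat u(\y)|$, and \eqref{budget},
\begin{align*}
\hat\omega=\hat P(\bo)&\le\theta+\int\Phi(\y)\hat P(\y-\x)\,d\mu^*(\y)\le\theta+6\omega+\int|\Phi(\y)|\big(|\y-\x|^\gamma+|\hat u(\y)|\big)\,d\mu_M(\y)\\
&\le\theta+12\omega+\int|\Phi(\y)|\,|\y-\x|^\gamma d\mu^*(\y)+\sqrt{7N\omega^2}\,N^{-1/2}=(13+\sqrt7)\,\omega\le16\,\omega .
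\end{align*}
By \eqref{hoeffding} with $\eta=\delta/4$, the last term in \eqref{split} is at most $2\|\F\|_\infty\hat\omega$ with probability at least $1-\delta/4$. This proves (b).

(c) Let $g=u_{\x,P_*}$, where $P_*$ is the maximizer for $\mu^*$.
Then $|g|\le1$, $g(\x)=\omega$, and $N\int g^2d\mu^*\le1$. Taking $R=P_*$ in \eqref{normdef} shows that $\|g\|_{\gamma,\x}\le1$.
Let $\tau_\pm$ have marginal $\mu^*$, and labels in $\{-1,1\}$ with conditional mean $F_\pm=\pm g/3$.
For $|s|\le1/3$, the Kullback--Leibler divergence between such labels with means $s$ and $-s$ is $s\log\frac{1+s}{1-s}\le3s^2$.
So the divergence between the two laws of the sample is at most $M/(3N)=\frac13\log(1/\delta)$.

By the Bretagnolle--Huber inequality \cite[Theorem~2.2]{tsybakov}, any test between two laws with divergence at most $\beta$ errs with probability at least $e^{-\beta}/4$ under one of them.
Here this probability is at least $\delta^{1/3}/4>\delta$.
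When the test based on the sign of $\widetilde F$ errs, we have $|\widetilde F-F(\x)|\ge g(\x)/3$.
For the last assertion, use instead a function $g$ attaining $\omega_N^\circ$; it exists by the Arzel\`a--Ascoli theorem and Fatou's lemma.
\qed

\noindent\textsc{Proof of Theorem~\ref{densitytheo}.}
In both parts $\EE\widehat G(\x)=\int\Phi Ff\,d\nu$. By Proposition~\ref{kernprop}(c), this differs from $(Ff)(\x)$ by at most $(a+\omega)\|Ff\|_{\gamma,\x,a}$.

(a) Apply \eqref{unif2} to the functions $u_{\x,P}$. Then use $\Phi=\theta Nu$, $\theta\le\omega$, and $N\int u^2d\mu^*\le\sup_{\BB(\x,1)}f$.

(b) By translation invariance, $P_*$ and $\theta$ do not depend on $\x$.
For $|\z|\le1/n$ we have $|P_*(\z)|\le|u(\x+\z)|+2n^{-\gamma}$, so the mean of $P_*^2$ on this ball is at most $cn^{-2\gamma}$.
By the equivalence of norms on $\PP^q$,
$$
|P_*(\z)|\le cn^{-\gamma}\max(1,n|\z|)^k,\qquad\z\in\RR^q.
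$$
As $k<\gamma$, it follows that $u$ vanishes outside $\BB(\x,c/n)$, that $|u|\le cn^{-\gamma}$, and that $\theta\le\omega\le cn^{-\gamma}$. In particular, $|\Phi|\le c_1n^q$.
By \eqref{bracketdef}, the bias is at most $c[Ff]_{\alpha,\x}n^{-\alpha}$.
It remains to apply \eqref{unif2} to the translates $\Phi/(c_1n^q)$, which satisfy \eqref{holder} with $A=cn^\gamma$.
\qed

\noindent\textsc{Proof of Theorem~\ref{adapttheo}.}
Let $a_0=2^{-\gamma}M^{-\gamma/(2\gamma_0)}$.
Apply Lemma~\ref{uniflemma}, with $\delta/2$ and $A=cM/a_0^2$, to each of the families
$$
u_{\x,P,a}\quad\mbox{and}\quad\min(1,|u_{\x,P,a}|/a),\qquad\|P\|_*\le1,\ a_0\le a\le1 .
$$
We have $\log(2AM/\delta)\le c\ell$, where now $\ell=\log(M/\delta)$, and $A\ge\sqrt N$ for every listed pair.
We work on the resulting event, and fix $\x$ and $\alpha$.

Let $i=(r,b)$ be kept, so that $\theta\le3Da$.
By \eqref{unif1}, the noise in $F_i$ is at most $c\|\F\|_\infty a\sqrt{N\ell/M}$, which is at most $e_i$ for a suitable $c^*$.
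By Proposition~\ref{kernprop}(c) and \eqref{bracketdef},
$$
|F_i-F(\x)|\le B_i+e_i,\qquad B_i=(1+3D)[F]_{\alpha,\x}\,r^\alpha .
$$
Since $B_i$ increases with $r$, it follows that $\Delta_i\le2B_i$.
Any two kept pairs satisfy $|F_i-F_{i'}|\le(\Delta_i+e_i)+(\Delta_{i'}+e_{i'})$.
By the choice of $F^\sharp$, every kept $i$ therefore satisfies
\be\label{oracle}
|F^\sharp(\x)-F(\x)|\le2(\Delta_i+e_i)+B_i+e_i\le5B_i+3e_i .
\ee

Now let $r_0\in(0,1]$ and $w=\m(\x,r_0)$, and let $c_2\ge8$ be a large constant.
If $w<c_2\ell/M$, then \eqref{oracle} with $i=(1,1)$ already gives the bound in \eqref{adaptest} at $r_0$.

Otherwise, let $r$ be the smallest listed radius with $r\ge r_0$, and let $b$ be the power of $1/2$ in $(w/8,w/4]$.
Then $b\ge1/M$ and $r^\alpha\le2^\gamma r_0^\alpha+M^{-1/2}$.
In view of \eqref{oracle}, it suffices to show that $(r,b)$ is kept.
Suppose that $\|P\|_*\le1$ and $P(\bo)\ge3Da$, and let $h=\min(1,|u_{\x,P,a}|/a)$.
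Then $h=1$ on the set in \eqref{massdef}, so $\int h^2d\mu^*\ge\m(\x,r)\ge w$ by Lemma~\ref{masslemma}(a).
If $c_2$ is large enough, \eqref{unif3} gives $\int h^2d\mu_M\ge w/4\ge b$.
Hence $J_{\mu_M}(P)>Na^2b=1$. Thus $\omega_{N,a}(\mu_M;\x)<3Da$, as required.
\qed

\end{document}
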